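# The Chvátal Rank of Polytopes in the 0/1 Cube Is Below $0.3\,n^2$ for Large $n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chvátal rank of a polytope is the number of iterations that the Chvátal-Gomory procedure needs to reach the integer hull. The largest rank of a polytope in the 0/1 cube $[0,1]^n$ is known to be of order $n^2$. We study the leading constant and show that every polytope, and indeed every compact convex set, in $[0,1]^n$ has Chvátal rank at most $(\kappa+o(1))\,n^2$ as $n\to\infty$, where $\kappa=0.2982\ldots$ is an explicit constant. In particular, the rank is less than $0.3\,n^2$ for all sufficiently large $n$.

**Keywords**

Integer programming, cutting plane, Chvátal rank, Diophantine approximation, concentration of measure

# 1 Introduction

Let $P\subseteq\mathbb R^n$ be a polytope and let $P_I$, the convex hull of $P\cap\mathbb Z^n$, be its *integer hull*. If $c\in\mathbb Z^n$ and $cx\le\delta$ is valid for $P$, then the *cutting plane* $cx\le\lfloor\delta\rfloor$ is valid for $P_I$. Adding all cutting planes to $P$ gives the *elementary closure* $P'$. We call this one iteration of the Chvátal-Gomory procedure and write $P^{(t)}$ for the result of $t$ iterations. Chvátal [Chv73] proved that $P^{(t)}=P_I$ for some $t$. The least such $t$ is the *Chvátal rank* of $P$.

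For polytopes in the *0/1 cube* $[0,1]^n$, Bockmayr and Eisenbrand [BE97] gave the first polynomial bound on the rank, $6n^3\log n$; see also [BEHS99]. Eisenbrand and Schulz [ES03] reduced it to $O(n^2\log n)$. After the linear lower bounds in [CCH89, ES03, PS11], Rothvoß and Sanità [RS17] constructed polytopes of rank $\Omega(n^2)$. Recently, Del Pia [DP26] proved the upper bound $O(n^2)$ for all compact convex sets in the cube. This settles the order of growth and leaves the question of the leading constant. In this paper, we show that every compact convex set in $[0,1]^n$ has rank at most $(\kappa+o(1))\,n^2$, where

$$
\kappa=\frac1{8\ln2}\Bigl(\ln(16\pi)+\frac6{\pi^2}\sum_{j\ge1}\frac{\ln j}{j^2}-\frac{17}6\Bigr)=0.2982\ldots\tag{1}
$$

To our knowledge, this is the smallest leading constant obtained so far. The result is asymptotic, and our $o(1)$ term tends to zero slowly. We do not claim that $\kappa$ is best possible.

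Several ideas come from earlier work. Approaching a normal vector through integral vectors of doubling length goes back to [BE97, ES03]. The induction over the faces of the cube is taken from [ES03], where a right-hand side is lowered at the price of two iterations per unit. The use of Dirichlet-type approximation to remove the factor $\log n$ was suggested in [RS17], and the idea of applying it over many scales at once is due to [DP26]. Our contribution is a faster way of lowering a right-hand side, together with a count of the scales that loses asymptotically nothing against the underlying volume bound.

Sect. 2 collects the tools that we need. In Sect. 3, we show that $3/2$ iterations per unit suffice, apart from an overhead of $4n$ iterations that is paid only once. Sect. 4 treats a valid inequality $ax\le b$ with large coefficients. The idea is to find many lattice points near a line in direction $a$ whose offsets from the line have pairwise $l_1$-distance at most $D$. Their differences can be added along a binary tree, and each level of the tree halves the violation of $ax\le b$ in about $3D/4$ iterations. We obtain such points from a non-uniform product measure, using concentration of measure and a Ramsey-type lemma. Sect. 5 derives the bound on the rank.

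# 2 Preliminaries

Throughout, $P\subseteq[0,1]^n$ is a compact convex set and $n\ge2$. The definitions of Sect. 1 apply without change. All sets $P^{(t)}$ are compact and convex and contain $P_I$. We write $\log$ for the binary and $\ln$ for the natural logarithm.

A *literal* is one of the functions $x_i$ and $1-x_i$. An affine function is *integral* if its coefficients and its constant term are integers. For a nonempty face $F$ of the cube, $m_F$ denotes its center and $\partial F$ the union of its facets. The cube counts as a face of itself, and its center is $m=(\frac12,\dots,\frac12)$.

The first two lemmas are versions of standard facts, see [Sch86, BE97].

**1. Lemma** *Let $F$ be a face of the cube and $f$ an integral affine function. If $f<0$ on $P\cap F$, then $f\le-1$ on $P'\cap F$.*

**Proof:** Let $\varphi$ be the sum of the literals that vanish on $F$. It is nonnegative on the cube and zero exactly on $F$. The compact set $\{x\in P\mid f(x)\ge0\}$ misses $F$. Hence $f-k\varphi<0$ on $P$ for a large integer $k$. Since $P$ is compact, it follows that $f-k\varphi\le-1$ on $P'$. ∎

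**2. Lemma** *Every nonempty polytope $Q$ with vertices in $\{0,1\}^n$ is the solution set of a system of inequalities $ax\le b$ with $a\in\mathbb Z^n$, $b\in\mathbb Z$ and $0<\|a\|_1\le n^{n+1}$.*

**Proof:** By Cramer's rule, the kernel of a matrix with entries $0,\pm1$ and at most $n$ columns has a basis of integral vectors with entries of absolute value at most $n!$. Applied to the differences of the vertices, this gives equations for the affine hull of $Q$. Now choose $\dim Q$ coordinates such that the projection onto them is injective on the affine hull. The image of $Q$ is a full-dimensional polytope with 0/1 vertices, and each of its facet normals spans a kernel of the above kind. The right-hand sides are integers, because every inequality is tight at a vertex. ∎

We use the bounded differences inequality [McD89]. Let $f$ be a measurable function of $n$ independent random variables that changes by at most 1 when one variable is changed. Then, for $s\ge0$, each of the events $f\ge\mathbb Ef+s$ and $f\le\mathbb Ef-s$ has probability at most $e^{-2s^2/n}$. We write $\operatorname{dist}$ for the $l_1$-distance, with $\operatorname{dist}(y,\emptyset)=\infty$.

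**3. Lemma** *Let $\mu$ be a product probability measure on $[0,1]^n$, let $0<p<1$, and put $\rho=\sqrt{2n\ln(1/p)}$. If $C\subseteq[0,1]^n$ is compact and $\mu(C)\ge p$, then $\mu\{y\mid\operatorname{dist}(y,C)>\rho\}\le p$.*

**Proof:** Let $f(y)=\operatorname{dist}(y,C)$. Since $f=0$ with probability at least $p$, the bound on the lower tail gives $\mathbb Ef\le\rho/2$. Now apply the bound on the upper tail with $s=\rho/2$. ∎

Gunderson, Leader, Prömel, and Rödl [GLPR01] showed that graphs on $\mathbb N$ with bounded clique number contain long independent arithmetic progressions. We need only roughly equal spacing, but we need it on almost every scale.

Let $K\ge2$ and consider a graph on $\{0,\dots,K^H-1\}$. A *$j$-block* is a set of vertices of the form $\{uK^j,\dots,(u+1)K^j-1\}$ with $u\in\mathbb Z$. A level $j\in\{0,\dots,H-1\}$ is *free* if some $(j+1)$-block contains an independent set with one vertex in each of its $K$ $j$-blocks.

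**4. Lemma** *If the graph has no clique of size $q\ge2$, then fewer than $K^{q-2}$ levels are not free.*

**Proof:** For a set $J$ of levels we define *$J$-trees* recursively. An $\emptyset$-tree is a single vertex. If $j=\max J$, a $J$-tree is a union of $K$ $(J\setminus\{j\})$-trees, one in each $j$-block of some $(j+1)$-block. For every $J$ there is a $J$-tree. We need the following observation.

$(*)$ Suppose that every element of $J_1$ exceeds every element of $J_2$. If $V_1\cup V_2$ contains a $(J_1\cup J_2)$-tree, then $V_1$ contains a $J_1$-tree or $V_2$ contains a $J_2$-tree.

Indeed, the given tree is a union of $J_2$-trees such that any choice of one vertex from each of them is a $J_1$-tree. Either all of them meet $V_1$, or one of them lies in $V_2$.

We show by induction on $q$: if $|J|\ge K^{q-2}$ and some $J$-tree $T$ contains no clique of size $q$, then $J$ contains a free level. The lemma follows by taking for $J$ the set of levels that are not free.

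Let $j=\max J$. If $q=2$, then $T$ is independent and $j$ is free. Let $q>2$ and write $T=T_1\cup\dots\cup T_K$ as in the definition. Choose $v_1\in T_1$, $v_2\in T_2,\dots$ in turn, each not adjacent to the earlier ones. If we reach $v_K$, then $j$ is free. Otherwise some $T_{u+1}$, $1\le u\le K-1$, is covered by the neighbourhoods of $v_1,\dots,v_u$. Since $|J|-1\ge(K-1)K^{q-3}$, we can split $J\setminus\{j\}$, in decreasing order, into parts $J_1,\dots,J_u$ of size at least $K^{q-3}$. By repeated use of $(*)$, there is an $i$ such that the neighbours of $v_i$ in $T_{u+1}$ contain a $J_i$-tree. This tree has no clique of size $q-1$, so $J_i$ contains a free level. ∎

# 3 Inequalities with a small integrality gap

We first show that, as a rule, three iterations lower a right-hand side by two, provided that this has already been achieved on the boundary.

**5. Lemma** *Let $F$ be a face of the cube with $\dim F\ge1$, and let $c\in\mathbb Z^n$, $\beta\in\mathbb Z$. Suppose that $cx\le\beta$ on $P\cap F$ and $cx\le\beta-2$ on $P\cap\partial F$. Then $cx\le\beta-2$ on $P^{(4)}\cap F$. If $cm_F\ne\beta-1$, this is true already on $P^{(3)}\cap F$.*

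**Proof:** Let $\ell$ range over the literals that are not constant on $F$. They are nonnegative on $F$ and positive on $F\setminus\partial F$. Together with the assumption on $\partial F$, this gives $cx-\ell(x)<\beta$ on $P\cap F$. By Lemma 1,

$$cx-\ell(x)\le\beta-1\quad\text{on }P'\cap F.$$

For the same reasons, $cx-2\ell(x)<\beta-1$ on $P'\cap F$, and therefore

$$cx-2\ell(x)\le\beta-2\quad\text{on }P^{(2)}\cap F.$$

For every $x\in F$, some $\ell$ satisfies $\ell(x)\le1/2$, and even $\ell(x)<1/2$ unless $x=m_F$. Thus $cx\le\beta-1$ on $P^{(2)}\cap F$, and equality can occur only at $m_F$. If $cm_F\ne\beta-1$, Lemma 1 gives the claim for $P^{(3)}$.

In any case, $cx-\ell(x)<\beta-1$ on $P^{(2)}\cap F$, since $\ell(m_F)=1/2$. Hence $cx-\ell(x)\le\beta-2$ on $P^{(3)}\cap F$ for all $\ell$. So $cx\le\beta-3/2$ on this set, and Lemma 1 gives the claim for $P^{(4)}$. ∎

To apply the lemma repeatedly, we let the faces of lower dimension run ahead.

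**6. Definition** *Let $\tau\ge0$ be real. An inequality* holds at time $\tau$ *if it is valid for $P^{(\lfloor\tau\rfloor+4\dim F)}\cap F$ for every nonempty face $F$ of the cube.*

Such an inequality is valid for $P^{(\lfloor\tau\rfloor+4n)}$, and it holds at all later times. If some inequalities hold at time $\tau$, then so does every inequality that they imply on the cube.

**7. Proposition** *Let $c\in\mathbb Z^n$, let $\gamma\ge\delta$ be real, and let $cx\le\delta$ be valid for $P_I$. If $cx\le\gamma$ holds at time $\tau$, then $cx\le\delta$ holds at time $\tau+\frac32(\gamma-\delta)+6$.*

**Proof:** Let $k=\lceil(\gamma-\lfloor\delta\rfloor)/2\rceil$ and $\beta_j=\lfloor\delta\rfloor+2(k-j)$ for $j=0,\dots,k$. Put $\chi_F(j)=1$ if $cm_F>\beta_j$, and $\chi_F(j)=0$ otherwise. This is nondecreasing in $j$. We claim that $cx\le\beta_j$ is valid for $P^{(s_F(j))}\cap F$, where

$$s_F(j)=\lfloor\tau\rfloor+4\dim F+3j+\chi_F(j).$$

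We use induction on $\dim F$ and, for fixed $F$, on $j$. If $F$ is a vertex, then $P\cap F$ is empty or an integral point of $P$, and the claim is clear. The case $j=0$ follows from $\beta_0\ge\gamma$.

Let $\dim F\ge1$ and suppose that the claim is true for some $j<k$. Every facet $G$ of $F$ satisfies $s_G(j+1)\le s_F(j)$. So Lemma 5 applies to $P^{(s_F(j))}$ with $\beta=\beta_j$. It yields $cx\le\beta_{j+1}$ on $F$ after three more iterations, or after four if $cm_F=\beta_j-1$. In the latter case, $\chi_F(j)=0$ and $\chi_F(j+1)=1$. This proves the claim.

The proposition follows, since $\beta_k\le\delta$ and $3k+1\le\frac32(\gamma-\delta)+6$. ∎

# 4 Inequalities with large coefficients

In this section we assume that $P_I\ne\emptyset$ and that $ax\le b$ is valid for $P_I$, where $a\in\mathbb Z^n$, $b\in\mathbb Z$ and $0<\|a\|_1\le n^{n+1}$. We also fix an integer $L\ge2$ and put

$$K=2^L,\qquad H=LK^{L-1},\qquad h=LH,\qquad B=K^H=2^h.$$

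These numbers do not depend on $n$.

## 4.1 Cutting along a path

**8. Definition** *A* path *is a finite sequence of points $(t_i,z_i)\in\mathbb R\times\mathbb Z^n$ with $t_0<t_1<\dots<t_R$. Its* steps *are the numbers $t_{i+1}-t_i$, and its* length *is $t_R-t_0$. We write $r_i=z_i-t_ia$ and $d(i,j)=\|r_i-r_j\|_1$. The path has* spread at most $\Delta$ *if every set $J$ of indices satisfies*

$$\sum_{i\in J}\sum_{j\in J}d(i,j)\le|J|^2\Delta.$$

A bound on the spread passes to subsequences. Taking $|J|=2$, we see that it implies $d(i,j)\le2\Delta$ for all $i,j$.

**9. Lemma** *Suppose that there is a path of length $S>0$ with at most $2^L$ steps, each at most $M$, such that $d(i,j)\le D$ for all $i,j$. If $\varepsilon>0$ and $ax\le b+\varepsilon$ holds at time $\tau$, then $ax\le b+D/S$ holds at time*

$$\tau+\tfrac32M\varepsilon+\tfrac34LD+6(L+1).$$

**Proof:** For $i<j$ consider the affine function

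$$f_{ij}(x)=(t_j-t_i)(ax-b)+(r_j-r_i)(x-m).$$

Its linear part is the integral vector $z_j-z_i$, and $f_{ij}+f_{jk}=f_{ik}$. On the cube, the second summand has absolute value at most $D/2$. Therefore $f_{ij}\le D/2$ is valid for $P_I$, and $f_{i,i+1}\le D/2+M\varepsilon$ holds at time $\tau$. By Proposition 7, all inequalities $f_{i,i+1}\le D/2$ hold at time $\tau_0=\tau+\frac32M\varepsilon+6$.

Suppose that $f_{ij}\le D/2$ holds at time $\tau_l$ whenever $j-i\le2^l$. By adding two such inequalities, we see that $f_{ij}\le D$ holds at time $\tau_l$ whenever $j-i\le2^{l+1}$. By Proposition 7, we have $f_{ij}\le D/2$ for all these pairs at time $\tau_{l+1}=\tau_l+\frac34D+6$.

At time $\tau_L$, the inequality for the first and the last point of the path holds. On the cube it implies $S(ax-b)\le D$. ∎

The spread controls only average distances. Lemma 4 allows us to treat it almost like a bound on all distances.

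**10. Proposition** *Let $\varepsilon,\Delta>0$ and $M=4\Delta/\varepsilon$. Suppose that there is a path with $B$ points, steps in $[M,2M]$, and spread at most $\Delta$. If $ax\le b+\varepsilon$ holds at time $\tau$, then $ax\le b+\varepsilon/B$ holds at time*

$$\tau+h\Bigl(\Bigl(\frac34+\frac{26}L\Bigr)\Delta+12\Bigr).$$

**Proof:** Join two indices $i,j\in\{0,\dots,K^H-1\}$ if $d(i,j)>(1+1/L)\Delta$. On a clique of size $L+1$, the double sum in Definition 8 would exceed $(L+1)^2\Delta$. So there is no such clique, and by Lemma 4 fewer than $K^{L-1}=H/L$ levels are not free.

For each level $j$, choose one index in each $j$-block of some $(j+1)$-block, taking an independent set if $j$ is free. This gives a path with $K$ points. Its steps are at most $4K^jM$, and its length is at least $(K-2)K^jM\ge K^{j+1}M/2$. Its distances are at most $D_j$, where $D_j=(1+1/L)\Delta$ if $j$ is free and $D_j=2\Delta$ otherwise. We have

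$$\frac{D_j}{K^{j+1}M/2}\le\frac{\varepsilon}{K^{j+1}}\qquad\text{and}\qquad\frac32\cdot4K^jM\cdot\frac{\varepsilon}{K^j}=24\Delta.$$

So Lemma 9 leads from $ax\le b+\varepsilon/K^j$ to $ax\le b+\varepsilon/K^{j+1}$ within time $24\Delta+\frac34LD_j+12L$. We do this for $j=0,\dots,H-1$. Since $\sum_jD_j\le H(1+2/L)\Delta$, the total time is at most $H\bigl((\frac34L+26)\Delta+12L\bigr)$. ∎

## 4.2 A family of distributions

Next we construct subsets of $[0,1]^n$ that have large volume and small average distances.

**11. Lemma** *For every $g\in(0,\frac13]$ there is a continuous positive probability density $f_g$ on $[0,1]$ with the following properties. If $Y,Y'$ are independent with density $f_g$, then $\mathbb E|Y-Y'|=g$ and $\operatorname{Var}\ln f_g(Y)\le2$. The function $\eta(g)=\mathbb E\ln f_g(Y)$ is continuous, $\eta(\frac13)=0$, and*

$$\frac3{4\ln2}\int_0^{1/3}\eta(g)\,dg=\kappa.$$

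**Proof:** For $g=\frac13$ take the uniform density. For $0<\theta<1$, let $W$ be uniform on $[-1,1]$ and put

$$Y=\frac12+\frac{\operatorname{artanh}(\theta W)}{2\operatorname{artanh}\theta},\qquad A=\frac{\operatorname{artanh}\theta}{\theta}=\mathbb E\frac1{1-\theta^2W^2}.$$

Thus $Y$ has a truncated logistic distribution. Its distribution function $\Phi$ and its density $f$ satisfy $\Phi(Y)=(1+W)/2$ and $f(Y)=A(1-\theta^2W^2)$. Hence

$$g=2\int_0^1\Phi(1-\Phi)=\frac1{2A}\,\mathbb E\frac{1-W^2}{1-\theta^2W^2}=\frac1{2\theta^2}\Bigl(\frac1A-(1-\theta^2)\Bigr),$$

$$\eta=\ln A+\ln(1-\theta^2)+2A-2.$$

Since $1-|W|\le1-\theta^2W^2\le1$, we have $\operatorname{Var}\ln f(Y)\le\mathbb E\ln^2(1-|W|)=2$.

The number $2g$ is the mean of $1-w^2$ under the density on $[0,1]$ proportional to $1/(1-\theta^2w^2)$. If $\theta$ is increased, this density is multiplied by a strictly increasing function of $w$. So $g$ decreases strictly and continuously in $\theta$, from $\frac13$ to $0$. This defines $f_g$ for $0<g<\frac13$. Moreover, $\eta\to0$ as $\theta\to0$.

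It remains to compute the integral. Substitute $\theta=\tanh x$, so that $A=x\coth x$ and

$$\frac{d\eta}{dx}=\frac1\theta\Bigl(\frac1A+(1-\theta^2)(1-2A)\Bigr).$$

As $x\to\infty$, we have $g=O(1/x)$ and $\eta=\ln x+O(1)$. Integration by parts therefore has no boundary terms, and

$$2\int_0^{1/3}\eta\,dg=\int_0^\infty2g\,\frac{d\eta}{dx}\,dx=\int_0^\infty\Bigl(\frac{\coth x}{x^2}-\frac{2\cosh x}{\sinh^3x}-\frac1{\sinh^3x\cosh x}+\frac{2x}{\sinh^4x}\Bigr)dx.$$

The last three terms have the antiderivative

$$\Psi(x)=\frac7{6\sinh^2x}+\ln\tanh x-\frac43\ln\sinh x+\frac{2x\coth x}3\Bigl(2-\frac1{\sinh^2x}\Bigr).$$

Here $\Psi(\infty)=\frac43\ln2$, and $\Psi(s)=\frac1{2s^2}-\frac13\ln s+\frac{17}{18}+o(1)$ as $s\to0$. For the first term, the expansion $\coth x=\frac1x+\sum_{j\ge1}\frac{2x}{x^2+j^2\pi^2}$ gives

$$\int_s^\infty\frac{\coth x}{x^2}\,dx=\frac1{2s^2}+\sum_{j\ge1}\frac{\ln(1+j^2\pi^2/s^2)}{j^2\pi^2}=\frac1{2s^2}+\frac13\ln\frac\pi s+\frac2{\pi^2}\sum_{j\ge1}\frac{\ln j}{j^2}+o(1).$$

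Together, we obtain

$$2\int_0^{1/3}\eta\,dg=\frac13\ln(16\pi)+\frac2{\pi^2}\sum_{j\ge1}\frac{\ln j}{j^2}-\frac{17}{18}.$$

Multiplication by $3/(8\ln2)$ yields (1). The numerical value follows from $\sum_j(\ln j)/j^2=-\zeta'(2)=0.937548\ldots$ ∎

Part (b) of the next lemma is an averaging argument of the kind used by Blichfeldt [Bli29] for sphere packings and by Plotkin [Plo60] for codes.

**12. Lemma** *Let $g\in(0,\frac13]$ and let $\mu$ be the measure on $[0,1]^n$ with density $\prod_lf_g(y_l)$. There is a compact set $\Omega\subseteq[0,1]^n$ with $\mu(\Omega)\ge3/4$ such that*

*(a) every measurable $U\subseteq\Omega$ has volume at least $\mu(U)\exp(-n\eta(g)-4\sqrt n)$;*

*(b) any $y^1,\dots,y^q\in\Omega$ satisfy $\sum_{i}\sum_{j}\|y^i-y^j\|_1\le q^2(gn+4\sqrt n)$.*

**Proof:** Let $Y$ have density $f_g$ and distribution function $\Phi$. For $v\in[0,1]$ put $\varphi(v)=\mathbb E|v-Y|$. Then $\varphi(Y)$ has mean $g$ and variance at most $1/4$. Define

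$$\Omega=\Bigl\{y\in[0,1]^n\Bigm|\sum_l\varphi(y_l)\le gn+2\sqrt n,\ \ \sum_l\ln f_g(y_l)\le n\eta(g)+4\sqrt n\Bigr\}.$$

By Chebyshev's inequality, $\mu(\Omega)\ge1-\frac1{16}-\frac18$. The second condition bounds the density of $\mu$ on $\Omega$, which gives (a).

Let $v_1,\dots,v_q\in[0,1]$ have the empirical distribution function $\Phi_1$. From $|v-w|=\int_0^1(\mathbf 1_{v\le s}-\mathbf 1_{w\le s})^2\,ds$ we get

$$\frac2q\sum_i\varphi(v_i)-\frac1{q^2}\sum_i\sum_j|v_i-v_j|-g=2\int_0^1(\Phi_1-\Phi)^2\ge0.$$

We apply this in each coordinate and add. This gives $q^{-2}\sum_i\sum_j\|y^i-y^j\|_1\le2(gn+2\sqrt n)-gn$, which is (b). ∎

## 4.3 An upper bound with leading constant $\kappa$

From now on let $p=1/(8n^2)$ and $\rho=\sqrt{2n\ln(1/p)}$. We follow the motion in direction $a$ on the torus $\mathbb R^n/\mathbb Z^n$. The next lemma says that returns to $\Omega$ can either be chained into a long path, or be removed altogether by deleting a small set.

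**13. Lemma** *Let $g,\mu,\Omega$ be as in Lemma 12, let $I\subseteq(0,\infty)$ be a compact interval, and let $R\ge1$ be an integer. For $y,y'\in\Omega$, write $y\to y'$ if $y'-y-sa\in\mathbb Z^n$ for some $s\in I$. Then at least one of the following is true.*

*(i) There is a path with $R$ steps, all in $I$, and spread at most $gn+4\sqrt n+R\rho$.*

*(ii) There is a measurable set $X$ with $\mu(X)\le2p$ such that no $y,y'\in\Omega\setminus X$ satisfy $y\to y'$.*

**Proof:** Let $C_0=\Omega$ and

$$C_{j+1}=\{y\in\Omega\mid y\to y'\text{ for some }y'\in\Omega\text{ with }\operatorname{dist}(y',C_j)\le\rho\}.$$

Since $\Omega$ and $I$ are compact, all these sets are compact.

Case 1: $C_R\ne\emptyset$. Then there are points $y^i\in C_{R-i}$ for $i=0,\dots,R$, and $s_i\in I$, $w_i\in\mathbb Z^n$ for $i<R$, such that

$$\|y^i+s_ia-w_i-y^{i+1}\|_1\le\rho.$$

Put $t_i=\sum_{l<i}s_l$ and $z_i=\sum_{l<i}w_l$. Then $r_{i+1}-r_i=w_i-s_ia$ is within distance $\rho$ of $y^i-y^{i+1}$. Hence $d(i,j)\le\|y^i-y^j\|_1+R\rho$, and (i) follows from Lemma 12(b).

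Case 2: $C_R=\emptyset$. Since $\mu(C_0)\ge p$, there is a $j<R$ with $\mu(C_j)\ge p>\mu(C_{j+1})$. Let

$$X=C_{j+1}\cup\{y\in[0,1]^n\mid\operatorname{dist}(y,C_j)>\rho\}.$$

By Lemma 3, $\mu(X)\le2p$. If $y\to y'$ and $y'\notin X$, then $y\in C_{j+1}\subseteq X$. This proves (ii). ∎

We will reduce the violation of $ax\le b$ through the values

$$\varepsilon_k=\|a\|_1B^{-k},\qquad k=0,\dots,N,$$

where $N$ is the least integer with $\varepsilon_N<1$. Note that $N\le1+(n+1)(\log n)/h\le n^2$. Put

$$\Delta(g)=gn+4\sqrt n+2B^2\rho.$$

A scale $k\in\{0,\dots,N-1\}$ is called *$g$-good* if the path required in Proposition 10 exists for $\varepsilon=\varepsilon_k$ and $\Delta=\Delta(g)$. Every scale is 1-good: take $t_i=iM$ and obtain $z_i$ by rounding down $t_ia$, so that $d(i,j)\le n$.

**14. Proposition** *For every $g\in(0,\frac13]$, the number of scales that are not $g$-good is at most*

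$$\frac{n\eta(g)+4\sqrt n+1}{(h-1)\ln2}.$$

**Proof:** Let $Z$ be the set of these scales, and take $\mu,\Omega$ from Lemma 12. Put $M_k=4\Delta(g)/\varepsilon_k=B^kM_0$ and $I_k=[M_k/(2B),M_k]$. For $k\in Z$ we apply Lemma 13 with $I=I_k$ and $R=2B^2$.

Suppose that (i) is true. Keep the first point of the path, and then keep a point as soon as its $t$-value exceeds that of the last kept point by at least $M_k$. Each new step lies in $[M_k,2M_k]$ and consists of at most $2B$ old steps. So at least $B$ points are kept, and $k$ is $g$-good, a contradiction. Thus (ii) is true, with a set $X_k$. Let

$$U=(\Omega\cap[0,1)^n)\setminus\bigcup_{k\in Z}X_k.$$

Then $\mu(U)\ge\frac34-2Np\ge\frac12$.

Consider the sums $t=\sum_{k\in Z}j_kM_k/B$ with digits $j_k\in\{0,\dots,B/2-1\}$. Take two different digit vectors, and let $k$ be the largest index at which they differ. The absolute contribution of this index to the difference of the two sums lies between $M_k/B$ and $M_k/2$. The smaller indices contribute at most

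$$\Bigl(\frac B2-1\Bigr)\frac{M_k}B\cdot\frac1{B-1}\le\frac{M_k}{2B}.$$

So the larger sum exceeds the smaller one by an element of $I_k$. By the choice of $X_k$, the two corresponding sets $U+ta$ are disjoint modulo $\mathbb Z^n$.

We have found $(B/2)^{|Z|}$ disjoint translates of $U$ in a torus of volume 1. With Lemma 12(a), this gives

$$2^{(h-1)|Z|}\cdot\tfrac12\exp(-n\eta(g)-4\sqrt n)\le1,$$

and the claim follows. ∎

We now use on each scale a value of $g$ that is nearly the smallest available.

**15. Theorem** *For every integer $L\ge2$ there is a constant $C_L$ with the following property. Let $n\ge2$, let $P\subseteq[0,1]^n$ be compact and convex with $P_I\ne\emptyset$, and let $ax\le b$ be valid for $P_I$, where $a\in\mathbb Z^n$, $b\in\mathbb Z$ and $0<\|a\|_1\le n^{n+1}$. Then $ax\le b$ is valid for $P^{(t)}$ for all*

$$t\ge\Bigl(1+\frac{40}L\Bigr)\kappa n^2+C_L(n\log n)^{3/2}.$$

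**Proof:** For $k<N$, let $g_k^*$ be the infimum of all $g\in(0,\frac13]\cup\{1\}$ for which $k$ is $g$-good. Choose $g_k\le g_k^*+1/n$ in this set such that $k$ is $g_k$-good.

Suppose that $g_k^*>g>0$. If $g\le\frac13$, then $k$ is not $g$-good. If $g>\frac13$, then $k$ is not $\frac13$-good. Since $\eta(\frac13)=0$, Proposition 14 and Lemma 11 give

$$\sum_{k<N}g_k^*=\int_0^1\bigl|\{k\mid g_k^*>g\}\bigr|\,dg\le\frac{n\int_0^{1/3}\eta(g)\,dg+4\sqrt n+1}{(h-1)\ln2}=\frac{4\kappa n}{3(h-1)}+O(\sqrt n).$$

Here and below, the implied constants depend only on $L$. As $N=O(n\log n)$ and $\rho=O(\sqrt{n\log n})$, it follows that

$$\sum_{k<N}\Delta(g_k)\le\frac{4\kappa n^2}{3(h-1)}+O\bigl((n\log n)^{3/2}\bigr).$$

Some point of the cube satisfies $ax\le b$. So $ax\le b+\varepsilon_0$ is valid for the whole cube and holds at time 0. We apply Proposition 10 for $k=0,\dots,N-1$, with $\varepsilon=\varepsilon_k$ and $\Delta=\Delta(g_k)$. Then $ax\le b+\varepsilon_N$ holds at time

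$$\tau=h\sum_{k<N}\Bigl(\Bigl(\frac34+\frac{26}L\Bigr)\Delta(g_k)+12\Bigr)\le\Bigl(1+\frac{35}L\Bigr)\frac h{h-1}\,\kappa n^2+O\bigl((n\log n)^{3/2}\bigr).$$

Since $h-1\ge4L^2-1\ge7L$, the factor in front of $\kappa n^2$ is at most $1+40/L$.

Thus $ax\le b+\varepsilon_N$ is valid for $P^{(\lfloor\tau\rfloor+4n)}$. As $\varepsilon_N<1$ and $a,b$ are integral, one more iteration yields $ax\le b$. ∎

# 5 Polytopes and compact convex sets in the 0/1 cube

It remains to pass from single inequalities to the integer hull. No assumption on rationality or dimension is needed.

**16. Theorem** *Let $\kappa=0.2982\ldots$ be given by (1). For every $\xi>0$ there is an $n_0$ such that, for all $n\ge n_0$, every compact convex set $P\subseteq[0,1]^n$ has Chvátal rank at most $(\kappa+\xi)n^2$. In particular, for all sufficiently large $n$, every polytope in $[0,1]^n$ has Chvátal rank less than $0.3\,n^2$.*

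**Proof:** If $P_I=\emptyset$, apply Proposition 7 with $c=0$, $\gamma=0$, $\delta=-1$ and $\tau=0$. It shows that $P^{(4n+7)}=\emptyset$.

If $P_I\ne\emptyset$, choose $L$ with $40\kappa/L\le\xi/2$. By Lemma 2, $P_I$ is described by inequalities to which Theorem 15 applies. Hence $P^{(t)}\subseteq P_I$, and so $P^{(t)}=P_I$, for every integer

$$t\ge(\kappa+\xi/2)n^2+C_L(n\log n)^{3/2}.$$

In both cases the rank is at most $(\kappa+\xi)n^2$ once $n$ exceeds a bound that depends only on $\xi$. The last statement follows with $\xi=0.001$. ∎
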